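# Lower bounds for low-rank updates of constraint preconditioners when the constraint matrix changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint preconditioner can be carried over to later interior point iterations by a low-rank correction of its Schur complement. For a fixed constraint matrix, Bellavia, De Simone, di Serafino and Morini bounded the eigenvalues of the preconditioned Schur complement by ratios of old and new diagonal weights, and they proposed extending the approach to changing constraints. We determine how far such an extension can go.

For every pair of $m\times n$ constraint matrices of full row rank, we study the least rank of a symmetric correction that preserves the ratio bounds within a factor $\kappa$, for all seed weights of condition number at most $\Delta$. For fixed $\kappa\ge4$ this rank lies, up to absolute constant factors, between two numerical ranks of the change of the constraint matrix modulo bounded column scalings. The two tolerances have orders $\Delta^{-1/2}$ and $(n\Delta)^{-1/2}$, and neither order can be improved.

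For unrestricted weights we give exact formulas for the rank needed to keep the ratio bounds up to a column scaling, and for the rank needed to keep them within some finite factor. The second is at least two thirds of the first, and this constant is sharp.

## 1. Introduction

Interior Point (IP) methods spend most of their time solving a sequence of KKT systems. When the systems are solved iteratively with a constraint preconditioner (CP), the dominant cost is often the factorization of a Schur complement. It is then attractive to factorize this matrix at one *seed* iteration and to correct it at the following ones.

Several techniques of this kind are available. Corrections built from columns of the constraint matrix were studied for linear programming in [1, 20]. They were developed for CPs in convex quadratic programming by Bellavia, De Simone, di Serafino and Morini [2]. Later work treats regularized systems [3], quasi-Newton corrections [5] and other ways of reusing a factorization [8, 12]; see [4] for a survey.

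The analysis in [2] rests on the following estimate. Let $A$ be the constraint matrix, let $H$ and $G$ be the positive diagonal weights at the seed and at the current iteration, and let $\gamma_1\le\dots\le\gamma_n$ be the ratios $H_{ii}/G_{ii}$. The Schur complements $S_{seed}=AH^{-1}A^T$ and $S=AG^{-1}A^T$ satisfy $\gamma_1\le\lambda(S_{seed}^{-1}S)\le\gamma_n$. A correction of rank at most $q_1+q_2$ gives a matrix $S_{upd}$ with

$$
\min\{1,\gamma_{q_2+1}\}\le\lambda(S_{upd}^{-1}S)\le\max\{1,\gamma_{n-q_1}\}. \tag{1.1}
$$

These bounds do not involve the condition numbers of $H$ and $G$, which typically diverge during an IP run. The conclusion of [2] suggests extending the strategy to sequences in which the Hessian and the constraint matrix change.

In this paper we find the rank that such an extension requires. A change of the Hessian affects the Schur complement only through $G$, so the issue is the replacement of $A$ by another matrix $B$. Both are assumed to have full row rank. We allow any symmetric correction of $S_{seed}$, chosen with full knowledge of the weights.

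Let $q(\Delta,\kappa)$ be the least rank that guarantees eigenvalues in $[\gamma_1/\kappa,\kappa\gamma_n]$ whenever $H$ has condition number at most $\Delta$. Let $\rho(\varepsilon,\sigma)$ be the numerical rank of $B-AC$ at columnwise tolerance $\varepsilon$, minimized over diagonal $C$ with $\sigma^{-1}\le|C_{ii}|\le\sigma$ (Definition 3.1). Our main result is that, for every pair $A,B$, every finite $\Delta\ge1$ and every $\kappa\ge4$,

$$
\frac1{193}\,\rho\Big(\frac{20\kappa}{\sqrt\Delta},\,4\sqrt\kappa\Big)\;\le\;q(\Delta,\kappa)\;\le\;2\,\rho\Big(\frac1{2\sqrt{n\Delta}},\,\frac{\sqrt\kappa}2\Big). \tag{1.2}
$$

The substantial part is the lower bound. Its hypothesis allows a different correction for each choice of weights, yet it produces a single decomposition of $B$ into a column scaling of $A$, a low-rank term and a small term. The loss does not depend on $m$ or $n$.

For unrestricted weights we obtain exact results. A number $\tau$, defined by a covering problem on the columns, is the least rank that restores the ratio bounds up to a column scaling. Corrections of rank less than $2\tau/3$ cannot keep them within any finite factor.

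The closest work we know concerns CPs with an approximate constraint matrix, whose eigenvalues are estimated in [6] through the norm and the rank of the error. Low-rank updates of the off-diagonal blocks are constructed in [9]. These results give sufficient conditions for a good preconditioner, and the upper bound in (1.2) is of the same type. We are not aware of an earlier converse.

Our proofs use several known tools: the sampling lemma [10], a minimax argument as used for sample compression [17], maximum-volume selection [11], and Lovász's matroid parity theorem [14]. Results with a similar local-to-global character, for exact rank and group actions, appear in [13].

Section 2 sets up the problem. Section 3 gives an updating procedure that attains the upper bound in (1.2). Section 4 contains the lower bounds, and Section 5 shows their sharpness and applies them to sparse matrices.

Throughout, $\|\cdot\|$ is the 2-norm, $\operatorname{cond}$ the associated condition number, $\operatorname{dist}$ the Euclidean distance, and $\preceq$ the semidefinite order. The columns of $A,B,F$ are $a_i,b_i,f_i$, and $c_i=C_{ii}$. For an index set $\mathcal I$, $A_{\mathcal I}$ is the corresponding column submatrix and

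$$
W_{\mathcal I}=\operatorname{span}\{a_i,b_i:\ i\in\mathcal I\}.
$$

## 2. Inexact constraint preconditioners

In this section we define the rank required by an update and express it as an eigenvalue count. The current KKT matrix is

$$
\mathcal K=\begin{bmatrix}Q+\Theta&B^T\\B&0\end{bmatrix},
$$

where $Q$ is the Hessian of the Lagrangian and $\Theta$ is diagonal positive definite. We assume that $G=\operatorname{diag}(Q+\Theta)$ is positive definite. The counterparts of $B$ and $G$ at the seed iteration are $A$ and $H$, and $A,B\in\mathbb R^{m\times n}$ always have full row rank. Thus

$$
S_{seed}=AH^{-1}A^T,\qquad S=BG^{-1}B^T .
$$

A diagonal (2,2) block due to inequality constraints leads to Schur complements of the same form, after columns of $I_m$ are appended to $A$ and $B$ [2, Section 3.2].

Given a positive definite matrix $S_{upd}=S_{seed}+E$, the updated CP is

$$
\mathcal P_{upd}=\begin{bmatrix}I_n&0\\BG^{-1}&I_m\end{bmatrix}
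\begin{bmatrix}G&0\\0&-S_{upd}\end{bmatrix}
\begin{bmatrix}I_n&G^{-1}B^T\\0&I_m\end{bmatrix}.
$$

When $0\prec Q+\Theta\prec2G$, [2, Theorem 2.1] converts bounds on the eigenvalues of $S_{upd}^{-1}S$ into bounds for $\mathcal P_{upd}^{-1}\mathcal K$. When $Q$ is diagonal, $\mathcal P_{upd}^{-1}\mathcal K$ is similar to $\operatorname{diag}(I_n,S_{upd}^{-1}S)$, so lower bounds carry over as well. We therefore work with Schur complements only.

**Definition 2.1.** Let $1\le\Delta\le\infty$ and $1\le\kappa<\infty$. Then $q(\Delta,\kappa)$ is the least $q$ with the following property. For all positive diagonal $H,G$ with $\operatorname{cond}(H)\le\Delta$, there is a symmetric $E$ of rank at most $q$ such that $S_{upd}=S_{seed}+E$ is positive definite and

$$
\gamma_1/\kappa\le\lambda(S_{upd}^{-1}S)\le\kappa\gamma_n. \tag{2.1}
$$

We also set $q_\infty=\min_\kappa q(\infty,\kappa)$.

Since $S_{upd}^{-1}-S_{seed}^{-1}$ has the same rank as $E$, the definition also covers spectral and quasi-Newton corrections of $S_{seed}^{-1}$.

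### 2.1. Counting the eigenvalues

The next lemma is a standard inertia argument.

**Lemma 2.2.** The number $q(\Delta,\kappa)$ is the maximum, over positive diagonal $D$ with $\operatorname{cond}(D)\le\Delta$, of the number of eigenvalues of $(ADA^T)^{-1}BDB^T$ outside $[1/\kappa,\kappa]$. In particular, it is symmetric in $A$ and $B$.

*Proof.* Put $M=ADA^T$ and $N=BDB^T$. For $H=G=D^{-1}$, condition (2.1) reads $\kappa^{-1}N-M\preceq E\preceq\kappa N-M$. Hence $E$ is positive definite on the span of the eigenvectors of $M^{-1}N$ with eigenvalue above $\kappa$. It is negative definite on the span of those with eigenvalue below $1/\kappa$. Its rank is at least the sum of the two dimensions.

Conversely, given $H$ and $G$, take $D=H^{-1}$ and diagonalize $M$ and $N$ by a common congruence. Replace the diagonal entries of $M$ by those of $N$ at the outlying eigenvalues. The resulting matrix satisfies $\kappa^{-1}N\preceq S_{upd}\preceq\kappa N$, and (2.1) follows from $\gamma_1N\preceq S\preceq\gamma_nN$. ∎

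**Remark 2.3.** Our lower bounds use only the case $H=G$, and all such data arise from a nonlinear program, in general nonconvex. Take $\mu_0>\mu_1>0$ and $x_i^{(k)}=(2\mu_k/G_{ii})^{1/2}$. Let $g_i:\mathbb R\to\mathbb R^m$ be the cubic that vanishes at $x_i^{(0)}$ and $x_i^{(1)}$ and has derivatives $a_i$ and $b_i$ there. Consider

$$
\text{minimize }\tfrac14x^TGx\quad\text{subject to }\textstyle\sum_ig_i(x_i)=0,\ \ x\ge0 .
$$

The point $x^{(k)}$, with zero equality multipliers, solves the perturbed KKT conditions with parameter $\mu_k$. At both points $Q=\Theta=G/2$, and the Jacobians are $A$ and $B$.

## 3. Building an update for a changed constraint matrix

In this section we extend the procedure of [2] by splitting the change of the constraint matrix into three parts. A column scaling is absorbed into the weights, a low-rank part is corrected, and a small part is neglected.

The size of the last part is measured in the norm $\|x\|_B=(x^T(BB^T)^{-1}x)^{1/2}$, which is dual to $y\mapsto\|B^Ty\|$. The norm $\|\cdot\|_A$ is defined in the same way.

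**Definition 3.1.** For $\varepsilon\ge0$ and $\sigma\ge1$, $\rho(\varepsilon,\sigma)$ is the least rank of $R$ in a decomposition

$$
B=AC+R+F,\qquad C\text{ diagonal},\quad \sigma^{-1}\le|c_i|\le\sigma,\quad \|f_i\|_B\le\varepsilon\quad(i=1,\dots,n). \tag{3.1}
$$

**Algorithm 3.2.** Given (3.1) and nonnegative integers $q_1,q_2$ with $q_1+q_2<n$:

1. Sort the numbers $c_i^2H_{ii}/G_{ii}$ as $\hat\gamma_1\le\dots\le\hat\gamma_n$. Let $\Gamma$ contain the indices $i$ of the $q_1$ largest and the $q_2$ smallest.
2. Define the diagonal matrix $J$ by $J_{ii}=G_{ii}$ for $i\in\Gamma$ and $J_{ii}=c_i^2H_{ii}$ otherwise.
3. Set $\hat B=AC+R$ and $S_{upd}=\hat BJ^{-1}\hat B^T$.

For $C=I_n$ and $R=F=0$ this is the update of [2], without its thresholds on the ratios.

**Theorem 3.3.** Suppose that $\eta=\varepsilon\sqrt{n\operatorname{cond}(G)}<1$. Then Algorithm 3.2 gives a positive definite $S_{upd}$ with $\operatorname{rank}(S_{upd}-S_{seed})\le2\operatorname{rank}R+q_1+q_2$ and

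$$
\frac{\min\{1,\hat\gamma_{q_2+1}\}}{(1+\eta)^2}\le\lambda(S_{upd}^{-1}S)\le\frac{\max\{1,\hat\gamma_{n-q_1}\}}{(1-\eta)^2}. \tag{3.2}
$$

Consequently, the upper bound in (1.2) holds for finite $\Delta$ and $\kappa\ge4$.

*Proof.* With $\hat H=C^2H$ we have

$$
\hat B\hat H^{-1}\hat B^T-S_{seed}=R\hat H^{-1}\hat B^T+AC\hat H^{-1}R^T .
$$

Since $J$ and $\hat H$ differ in at most $q_1+q_2$ entries, the rank bound follows.

From $|f_i^Ty|\le\varepsilon\|B^Ty\|$ we get $\|G^{-1/2}F^Ty\|\le\eta\|G^{-1/2}B^Ty\|$ for all $y$. Hence

$$
(1-\eta)^2S\preceq\hat BG^{-1}\hat B^T\preceq(1+\eta)^2S .
$$

In particular $\hat B$ has full row rank. All ratios $J_{ii}/G_{ii}$ lie between the two numerators in (3.2), which proves (3.2).

For the last claim take $H=G$ with $\operatorname{cond}(G)\le\Delta$, and put $q_1=q_2=0$, $\varepsilon=1/(2\sqrt{n\Delta})$ and $\sigma=\sqrt\kappa/2$. Then $\eta\le1/2$ and $4/\kappa\le\hat\gamma_i\le\kappa/4$, so (2.1) holds. By the proof of Lemma 2.2, the case $H=G$ determines $q(\Delta,\kappa)$. ∎

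## 4. Lower bounds on the rank of an update

We now show that a change of the constraint matrix can be handled at low rank only if it has the form (3.1). The cases $\Delta<\infty$ and $\Delta=\infty$ need different arguments.

### 4.1. Lower bounds for $\Delta<\infty$

We use the following fact twice. Suppose that each of $p$ vectors is at distance at least $t>0$ from the span of the others. Then the eigenvalues $\lambda_j$ of their Gram matrix satisfy

$$
\sum_{j=1}^p\lambda_j^{-1}\le p/t^2, \tag{4.1}
$$

because the diagonal entries of the inverse Gram matrix are the inverse squares of those distances (see, e.g., [19, Lemma A.4]).

The main step is the next lemma, in which $a_i,b_i\in\mathbb R^m$ are arbitrary vectors.

**Lemma 4.1.** Suppose that $B_{\mathcal I}B_{\mathcal I}^T-A_{\mathcal I}A_{\mathcal I}^T-I_m$ has at most $q$ positive eigenvalues for every $\mathcal I\subseteq\{1,\dots,n\}$. Then there are $c_1,\dots,c_n\in[-2,2]$ and a subspace $U$ with $\dim U\le96q$ such that

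$$
\operatorname{dist}(b_i-c_ia_i,U)\le8\qquad(i=1,\dots,n).
$$

*Proof.* Say that a subspace $W$ *fits* the index $i$ if $\operatorname{dist}(b_i-ca_i,W)\le2$ for some $c\in[-2,2]$. If $W$ does not fit $i$, then

$$
c^2+\operatorname{dist}(b_i-ca_i,W)^2\ge4\qquad\text{for all }c\in\mathbb R. \tag{4.2}
$$

*Step 1: few members of a set are not fitted by the others.* Given $\mathcal I$, let $\mathcal N$ be the set of $i\in\mathcal I$ that $W_{\mathcal I\setminus\{i\}}$ does not fit. We claim that $|\mathcal N|\le4q/3$.

Put $M=I_m+A_{\mathcal N}A_{\mathcal N}^T$, so that

$$
x^TM^{-1}x=\min_z\big(\|z\|^2+\|x-A_{\mathcal N}z\|^2\big).
$$

Let $i\in\mathcal N$, and let $x$ differ from $b_i$ by a combination of the $b_j$ with $j\in\mathcal N\setminus\{i\}$. The expression being minimized is at least $z_i^2+\operatorname{dist}(b_i-z_ia_i,W_{\mathcal I\setminus\{i\}})^2$, which is at least $4$ by (4.2). Thus each of the vectors $M^{-1/2}b_i$, $i\in\mathcal N$, is at distance at least $2$ from the span of the others.

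Their Gram matrix has the same nonzero eigenvalues as $M^{-1/2}B_{\mathcal N}B_{\mathcal N}^TM^{-1/2}$. By hypothesis, at most $q$ of these exceed $1$. Hence (4.1) gives $|\mathcal N|-q\le|\mathcal N|/4$, which proves the claim.

If $q=0$, the choice $\mathcal I=\{i\}$ shows that $\{0\}$ fits every $i$, and the lemma follows. From now on let $q\ge1$.

*Step 2: a random subspace fits each index with probability at least $2/3$.* Let $\pi$ be any probability distribution on $\{1,\dots,n\}$, and draw $4q$ indices independently from $\pi$. Call a draw bad if it is not fitted by the span of the column pairs of the other draws.

A repeated index is never bad, so by Step 1 at most $4q/3$ draws are bad. By symmetry, the last draw is bad with probability at most $1/3$. Hence there is a set $\mathcal I$ with $|\mathcal I|<4q$ such that the indices fitted by $W_{\mathcal I}$ have $\pi$-measure at least $2/3$.

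This holds for every $\pi$. By the minimax theorem for finite games, there is a random set $\mathcal I$ with $|\mathcal I|<4q$ such that

$$
\Pr(W_{\mathcal I}\text{ fits }i)\ge2/3\qquad\text{for every }i.
$$

*Step 3: the coefficients can be fixed in advance.* Whenever $W_{\mathcal I}$ fits $i$, select a corresponding coefficient $c_i(\mathcal I)\in[-2,2]$. Let $c_i$ be a median of $c_i(\mathcal I)$, conditional on $W_{\mathcal I}$ fitting $i$, and put $x_i=b_i-c_ia_i$.

Take two independent copies $\mathcal I,\mathcal I'$ and set $W=W_{\mathcal I}+W_{\mathcal I'}$, so that $\dim W\le16q$. Both copies fit $i$ with probability at least $4/9$. Conditional on this event, both coefficients exceed $c_i$ with probability at most $1/4$, and both are below $c_i$ with probability at most $1/4$. In the remaining case $x_i$ is a convex combination of $b_i-c_i(\mathcal I)a_i$ and $b_i-c_i(\mathcal I')a_i$, each of which is within distance $2$ of $W$. Therefore

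$$
\Pr(\operatorname{dist}(x_i,W)\le2)\ge2/9\qquad\text{for every }i. \tag{4.3}
$$

*Step 4: the subspace can be fixed in advance.* Choose $\mathcal J$ to maximize $8^{-|\mathcal J|}\operatorname{vol}(x_j:j\in\mathcal J)$. Here $\operatorname{vol}$ is the square root of the Gram determinant, and the empty set has volume $1$. Let $U=\operatorname{span}\{x_j:j\in\mathcal J\}$.

Adding an index does not increase the objective, so $\operatorname{dist}(x_i,U)\le8$ for all $i$. Removing an index does not increase it either, so each $x_j$, $j\in\mathcal J$, is at distance at least $8$ from the span of the others.

By (4.3), some realization of $W$ is within distance $2$ of $p\ge2|\mathcal J|/9$ of the vectors $x_j$, $j\in\mathcal J$. Suppose that $p>16q$. The matrix formed by these $p$ vectors is within Frobenius distance $2\sqrt p$ of a matrix of rank at most $16q$. Hence the $p-16q$ smallest eigenvalues of their Gram matrix have sum at most $4p$. By (4.1), the sum of the reciprocals of these eigenvalues is at most $p/64$. The Cauchy–Schwarz inequality gives $(p-16q)^2\le p^2/16$.

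In all cases, then, $p\le64q/3$, and $\dim U=|\mathcal J|\le9p/2\le96q$. ∎

**Theorem 4.2.** Let $1\le\Delta<\infty$, $\kappa\ge1$ and $q=q(\Delta,\kappa)$.

(i) There is a decomposition $B=AC+R+F$ with $C$ diagonal, $|c_i|\le2\sqrt\kappa$, $\operatorname{rank}R\le96q$ and $\|f_i\|_A\le8\sqrt{\kappa/\Delta}$ for all $i$.

(ii) We have $\rho(20\kappa/\sqrt\Delta,\,4\sqrt\kappa)\le193q$.

*Proof.* Given $\mathcal I$, let $D_{ii}=\Delta$ for $i\in\mathcal I$ and $D_{ii}=1$ otherwise. Then

$$
\Delta B_{\mathcal I}B_{\mathcal I}^T-\kappa\Delta A_{\mathcal I}A_{\mathcal I}^T-\kappa AA^T\preceq BDB^T-\kappa ADA^T .
$$

By Lemma 2.2 the right-hand side has at most $q$ positive eigenvalues, and hence so does the left-hand side. With $T=(AA^T)^{-1/2}$, Lemma 4.1 therefore applies to the vectors $\sqrt\Delta\,Ta_i$ and $\sqrt{\Delta/\kappa}\,Tb_i$. Undoing this scaling gives (i).

For (ii) we must also bound $|c_i|$ from below. Put $k=\sqrt\kappa$ and $\delta=8k/\sqrt\Delta$. Apply (i) to $(A,B)$ and to $(B,A)$, and apply Lemma 2.2 with $D=I_n$. We obtain numbers $\alpha_i,\beta_i\in[-2k,2k]$ and three subspaces, of codimensions at most $96q$, $96q$ and $q$, on which respectively

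$$
|(b_i-\alpha_ia_i)^Ty|\le\delta\|A^Ty\|,\qquad|(a_i-\beta_ib_i)^Ty|\le\delta\|B^Ty\|,\qquad\|A^Ty\|\le k\|B^Ty\| .
$$

Let $Y$ be their intersection. For $y\in Y$ with $\|B^Ty\|\le1$, the numbers $s=a_i^Ty$ and $t=b_i^Ty$ satisfy

$$
|t-\alpha_is|\le k\delta,\qquad|s-\beta_it|\le\delta .
$$

If $|\alpha_i|\ge1/(4k)$, put $c_i=\alpha_i$. Otherwise let $c_i$ be whichever of $\pm1/(4k)$ is closer to $\alpha_i$. In the second case

$$
|s|\le\delta+2k\Big(\frac{|s|}{4k}+k\delta\Big),
$$

so that $|s|\le6k^2\delta$ and $|(c_i-\alpha_i)s|\le\frac32k\delta$. In both cases $1/(4k)\le|c_i|\le2k$ and

$$
|(b_i-c_ia_i)^Ty|\le\tfrac52k\delta=20\kappa/\sqrt\Delta .
$$

By duality, $b_i-c_ia_i$ is within $\|\cdot\|_B$-distance $20\kappa/\sqrt\Delta$ of $Y^\perp$. Since $\dim Y^\perp\le193q$, this proves (ii). ∎

Part (ii) completes the proof of (1.2). Part (i) can also be read as a rate of deterioration. Suppose that, for every diagonal $C$ and every $R$ of rank at most $96r$, some column of $B-AC-R$ has $\|\cdot\|_A$-norm at least $\varepsilon$. Then corrections of rank $r$ can guarantee (2.1) only with

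$$
\kappa\ge\varepsilon^2\Delta/64 .
$$

The theorem also compares Algorithm 3.2 with every other updating procedure.

**Corollary 4.3.** Let $1\le\Delta<\infty$ and $\kappa\ge1$. There is a decomposition (3.1), independent of the weights, with the following property. For every $H$, and every $G$ with $\operatorname{cond}(G)\le\Delta/(1600\,n\kappa^2)$, Algorithm 3.2 uses a correction of rank at most $386\,q(\Delta,\kappa)+q_1+q_2$ and satisfies (1.1) with each side relaxed by a factor $64\kappa$.

*Proof.* Use the decomposition from Theorem 4.2(ii) in Theorem 3.3. Then $\eta\le1/2$, and each $\hat\gamma_j$ is within a factor $16\kappa$ of $\gamma_j$. ∎

### 4.2. Lower bounds for $\Delta=\infty$

For unrestricted weights the required rank can be found exactly. Fix an ordering of the column indices, and let $W_j$ be the span of the first $j$ pairs $a_i,b_i$, with $W_0=\{0\}$. Call the $j$th pair *neutral* if neither of its vectors lies in $W_{j-1}$ and $\dim W_j=\dim W_{j-1}+1$.

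**Theorem 4.4.** Let $\varphi$ be the least number of neutral pairs over all orderings. Then $q_\infty=m-\varphi$.

*Proof.* Fix an ordering and renumber the columns accordingly. Put $\mathcal A_j=\operatorname{span}\{a_1,\dots,a_j\}$ and $\mathcal B_j=\operatorname{span}\{b_1,\dots,b_j\}$. By the Bruhat decomposition, two chains of subspaces have a common adapted basis. That is, there are a basis $z_1,\dots,z_m$ of $\mathbb R^m$ and indices $\alpha(s),\beta(s)\in\{1,\dots,n\}$ with

$$
\mathcal A_j=\operatorname{span}\{z_s:\alpha(s)\le j\},\qquad\mathcal B_j=\operatorname{span}\{z_s:\beta(s)\le j\}.
$$

By inclusion–exclusion, the number of $s$ with $\alpha(s)=\beta(s)=j$ is

$$
\dim(\mathcal A_j+\mathcal B_{j-1})+\dim(\mathcal A_{j-1}+\mathcal B_j)-\dim W_j-\dim W_{j-1}.
$$

This equals $1$ if the $j$th pair is neutral and $0$ otherwise. Hence the number $p$ of neutral pairs equals the number of $s$ with $\alpha(s)=\beta(s)$.

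Let $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n>0$, and put $d_{n+1}=0$. Then

$$
ADA^T=\sum_{j=1}^n(d_j-d_{j+1})\sum_{i\le j}a_ia_i^T .
$$

The inner sum has the same range as $\sum_{\alpha(s)\le j}z_sz_s^T$, so each of these two semidefinite matrices is bounded by a multiple of the other. It follows that, for some $\omega\ge1$ independent of $D$,

$$
\omega^{-1}\sum_sd_{\alpha(s)}z_sz_s^T\preceq ADA^T\preceq\omega\sum_sd_{\alpha(s)}z_sz_s^T ,
$$

and likewise for $BDB^T$ with $\beta$ in place of $\alpha$. By the Courant–Fischer theorem, the sorted eigenvalues of $(ADA^T)^{-1}BDB^T$ are within a factor $\omega^2$ of the sorted ratios $d_{\beta(s)}/d_{\alpha(s)}$.

At least $p$ of these ratios equal $1$. Since there are finitely many orderings, one $\omega$ serves for all of them, and Lemma 2.2 gives $q(\infty,\omega^2)\le m-\varphi$.

Conversely, take an ordering with $p=\varphi$, any $\kappa$, and $d_j=t^{-j}$ with $t>\kappa\omega^2$. Then $m-\varphi$ eigenvalues lie outside $[1/\kappa,\kappa]$. ∎

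The constant $\omega$ in this proof depends on $A$ and $B$. We next ask for the rank that restores the ratio bounds with no such constant.

Let $C$ be diagonal and nonsingular. A *$C$-cover* is a pair of subspaces $U\subseteq V\subseteq\mathbb R^m$ such that, for every $i$,

$$
b_i-c_ia_i\in U,\quad\text{or}\quad b_i+c_ia_i\in U,\quad\text{or}\quad a_i,b_i\in V .
$$

Let $\tau(C)$ be the least value of $\dim U+\dim V$ over $C$-covers, and let $\tau=\min_C\tau(C)$. This is a variant of the nested 2-covers of fractional matroid parity [7, 18]. Here the vector of $\operatorname{span}\{a_i,b_i\}$ that lies in $U$ must involve both $a_i$ and $b_i$.

The next lemma is a symmetric analogue of Lovász's rank formulas for spaces spanned by rank-one or skew-symmetric rank-two matrices [15]. We use it only as a tool, and include a proof for completeness.

**Lemma 4.5.** Let $E_i=b_ib_i^T-c_i^2a_ia_i^T$ and $E(d)=\sum_id_iE_i$. The maximum rank of $E(d)$ over positive vectors $d$ is $\tau(C)$.

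*Proof.* With $u_i=b_i-c_ia_i$ and $v_i=b_i+c_ia_i$ we have $2E_i=u_iv_i^T+v_iu_i^T$. For any $C$-cover, each $E_i$ maps $V^\perp$ into $U$. Hence $\operatorname{rank}E(d)\le\dim U+\dim V$.

Conversely, let $r$ be the maximum rank. It is attained on an open dense set $\Omega$ of positive vectors. On $\Omega$ the orthogonal projector $\Pi(d)$ onto $\ker E(d)$ is a rational function of $d$, since it equals $g(E(d))/g(0)$ with $g(t)=t^{r-m}\det(tI_m-E(d))$. Define $V$ by $V^\perp=\sum_{d\in\Omega}\ker E(d)$. Differentiating $E\Pi=0$ with respect to $d_i$ gives

$$
E_i\Pi=-E\,\partial_i\Pi,\qquad\operatorname{range}(\partial_i\Pi)\subseteq V^\perp. \tag{4.4}
$$

Multiplication by $\Pi$ yields $\Pi E_i\Pi=0$, so $\|\Pi u_i\|^2\|\Pi v_i\|^2=0$ on $\Omega$. One of these two rational functions vanishes identically. Hence $u_i\in V$ or $v_i\in V$.

Let $U$ be spanned by the $u_i$ for which $v_i\notin V$ and the $v_i$ for which $u_i\notin V$. Then $(U,V)$ is a $C$-cover. Choose $d\in\Omega$ such that $\Pi(d)$ annihilates none of the finitely many $u_i,v_i$ outside $V$.

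If $v_i\notin V$, then $2E_i\Pi=u_i(\Pi v_i)^T$, and (4.4) shows that $u_i\in E(d)V^\perp$. The same holds with $u_i$ and $v_i$ exchanged. Thus $U\subseteq E(d)V^\perp$. Since $V^\perp$ contains $\ker E(d)$, we get

$$
\dim U\le(m-\dim V)-(m-r)=r-\dim V .\qquad∎
$$

**Theorem 4.6.** Let $C$ be diagonal and nonsingular, and let $\hat\gamma_1\le\dots\le\hat\gamma_n$ be the numbers $c_i^2H_{ii}/G_{ii}$. The least rank of symmetric corrections that guarantees a positive definite $S_{upd}$ with

$$
\hat\gamma_1\le\lambda(S_{upd}^{-1}S)\le\hat\gamma_n
$$

for all positive diagonal $H,G$ is exactly $\tau(C)$. An additional rank $q_1+q_2<n$ gives (1.1) with $\hat\gamma$ in place of $\gamma$.

*Proof.* For $d_i=1/(c_i^2H_{ii})$ we have $S_{seed}+E(d)=B(C^2H)^{-1}B^T$. This is a Schur complement for the constraint matrix $B$ with weights $C^2H$, so the bounds for a fixed constraint matrix apply to it.

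Conversely, if $G=C^2H$, then all $\hat\gamma_i$ equal $1$. This forces $S_{upd}=S$, so the correction is $E(d)$. Lemma 4.5 completes the proof. ∎

One might hope that a much smaller rank suffices if an arbitrarily large constant is accepted. To exclude this we use the following theorem.

**Theorem 4.7 (Lovász [14]; see also [16, Chapter 11]).** Let $\ell_i$, $i\in\mathcal L$, be finitely many two-dimensional subspaces of $\mathbb R^m$. Let $\nu$ be the largest number of them whose sum is direct. Then there are a subspace $U$ and a partition of $\mathcal L$ into sets $\mathcal L_t$ such that

$$
\nu=\dim U+\sum_t\lfloor e_t/2\rfloor,\qquad\text{where }\ Y_t=U+\sum_{i\in\mathcal L_t}\ell_i,\quad e_t=\dim(Y_t/U).
$$

**Theorem 4.8.** For all $A,B$ of full row rank, $\ \frac23\tau\le q_\infty\le\tau$.

*Proof.* The upper bound follows from Theorem 4.6, with $\kappa=\max_i\max\{c_i^2,c_i^{-2}\}$ for an optimal $C$.

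For the lower bound, let $\mathcal L$ be the set of $i$ for which $\ell_i=\operatorname{span}\{a_i,b_i\}$ has dimension two, and apply Theorem 4.7. Choose $\nu$ of the $\ell_i$ whose sum $M$ is direct, and list these pairs first. Then, as long as possible, append a pair with exactly one of its two vectors in the current span.

Let $Z\supseteq M$ be the span obtained. For every $i$, we have $a_i\in Z$ if and only if $b_i\in Z$. No pair listed so far is neutral, and each later neutral pair raises the dimension by one. Theorem 4.4 therefore gives

$$
q_\infty\ge\dim Z\ge2\nu. \tag{4.5}
$$

We next compare $M$ with the subspaces $Y_t$. Suppose that $\nu_t$ of the chosen $\ell_i$ have their index in $\mathcal L_t$. Let $M_t$ be their sum, and put $k_t=\dim(M_t\cap U)$. Then $2\nu_t\le k_t+e_t$, which implies

$$
\nu_t\le k_t+\lfloor e_t/2\rfloor .
$$

Also $\sum_tk_t\le\dim U$, because the sum of the $M_t$ is direct. Since $\sum_t\nu_t=\nu$, the formula in Theorem 4.7 forces equality in the last two inequalities. Hence $U\subseteq M$, and

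$$
\dim\big((M_t+U)/U\big)=2\nu_t-k_t\ge2\lfloor e_t/2\rfloor\ge e_t-1 .
$$

Thus $M$ contains a subspace of codimension at most one in each $Y_t$.

Set $V=Z+\sum_{t:\,e_t\ge2}Y_t$. At most $\nu-\dim U$ indices $t$ have $e_t\ge2$. Hence, by (4.5),

$$
\dim U+\dim V\le\dim Z+\nu\le\tfrac32q_\infty .
$$

It remains to check that $(U,V)$ is a $C$-cover for some $C$. If $a_i,b_i\in V$, put $c_i=1$. Otherwise neither vector lies in $Z$, and so neither lies in $U$. If the two vectors are dependent, then $b_i=c_ia_i$ with $c_i\ne0$. If they are independent, then $i\in\mathcal L_t$ for some $t$ with $e_t\le1$, so $\ell_i$ contains a nonzero vector of $U$. This vector is a multiple of neither $a_i$ nor $b_i$, so it is a multiple of $b_i-c_ia_i$ with $c_i\neq0$. ∎

## 5. Examples

The first two examples concern sparse matrices, and the second shows that Theorem 4.8 is sharp. The last two show that both tolerances in (1.2) have the right order.

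**Example 5.1 (sparse constraints).** Let $\|A\|,\|B\|\le1$, and let $|A|+|B|$ have at most $s$ nonzeros in each row and column. Suppose that, for $N$ indices $i$, each of $a_i,b_i$ is at distance at least $\varepsilon>0$ from the span of the other. Then

$$
q(\Delta,\kappa)\ge2N/s^2\qquad\text{whenever }\kappa<\varepsilon^2\Delta<\infty .
$$

To see this, select greedily $p\ge N/s^2$ of these pairs with disjoint supports. Give them weight $\Delta$ in $D$, and give the other columns weight $1$. For each selected $i$, let $y_i$ be a unit vector in $\operatorname{span}\{a_i,b_i\}$ orthogonal to $a_i$. On the span of the $y_i$,

$$
y^TADA^Ty\le\|y\|^2,\qquad y^TBDB^Ty\ge\varepsilon^2\Delta\|y\|^2 .
$$

This gives $p$ eigenvalues above $\kappa$. Exchanging $A$ and $B$ gives $p$ eigenvalues below $1/\kappa$.

**Example 5.2 (networks with changing gains).** Suppose that, for each $i$, the vectors $a_i$ and $b_i$ are independent and have exactly two nonzeros, in the same rows. Regard these two rows as an edge of a graph on $m$ vertices.

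Then $W_j$ is the coordinate subspace of the vertices covered by the first $j$ edges. An edge is neutral precisely when exactly one of its ends is already covered. The edges with no covered end form a matching, and any matching can be listed first. By Theorem 4.4, $q_\infty$ is twice the matching number of the graph.

If the graph has a perfect matching, then $q_\infty=\tau=m$. Only a correction of full rank then gives a bound independent of the weights, however close $B$ is to $A$.

For a triangle, take $A=I_3+P$ and $B=I_3+(1+\varepsilon)P$, with $P$ a cyclic permutation matrix and $\varepsilon>0$. Here $q_\infty=2$. A cover with $\dim U+\dim V\le2$ would require either a plane containing all three coordinate planes, or a line contained in all three. Neither exists, so $\tau=3$. By Lemma 4.5, $\tau$ is additive over direct sums, so disjoint triangles give $q_\infty=2m/3$ and $\tau=m$. Both constants in Theorem 4.8 are therefore attained in arbitrarily large dimension.

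**Example 5.3 (one changing constraint).** Let $m=n\ge2$ and $A=I_n$, with columns $e_1,\dots,e_n$. Let $b_1=e_1$ and $b_i=e_i+\varepsilon e_1$ for $i\ge2$. Take

$$
H^{-1}=G^{-1}=\operatorname{diag}(1,\Delta,\dots,\Delta),\qquad y=e_1-\varepsilon\sum_{i\ge2}e_i .
$$

Then $y^TSy=1$ and $y^TS_{seed}\,y=1+(n-1)\varepsilon^2\Delta$. For $\varepsilon=\sqrt{\kappa/((n-1)\Delta)}$ we get $q(\Delta,\kappa)\ge1$, while $\rho(\varepsilon,1)=0$. Thus, for fixed $\kappa$, the order $(n\Delta)^{-1/2}$ in the upper bound of (1.2) cannot be increased.

The same matrices, with any $\varepsilon>0$, show that corrections built from single columns, as in [2], no longer suffice. Let

$$
S_{upd}=S_{seed}+\sum_{i\in\Gamma}\big(k_ia_ia_i^T+k_i'b_ib_i^T\big)
$$

be positive definite, and suppose that some $j\ge2$ is not in $\Gamma$. Then row $j$ of $S_{upd}$ is $\Delta e_j^T$. Hence $y^TS_{upd}\,y\ge\varepsilon^2\Delta$, and $\lambda_{\min}(S_{upd}^{-1}S)\le1/(\varepsilon^2\Delta)$. Such corrections need at least $n-1$ column indices once $\varepsilon^2\Delta>\kappa$. In contrast, $U=V=\operatorname{span}\{e_1\}$ is an $I_n$-cover, so Theorem 4.6 needs only rank two.

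**Example 5.4 (a harmless change of high rank).** Let $m=n$ be even, $A=I_n$ and $B=I_n+\varepsilon P$, where $P$ exchanges the coordinates in pairs and $\varepsilon=1/(2\sqrt\Delta)$. If $\operatorname{cond}(D)\le\Delta$, then $\|D^{1/2}(B-A)^Ty\|\le\frac12\|D^{1/2}y\|$ for all $y$. Hence $q(\Delta,4)=0$.

For any diagonal $C$, the matrix $B-AC$ has $n/2$ diagonal blocks of norm at least $\varepsilon$. If $\operatorname{rank}R\le n/4$, then $F=B-AC-R$ has squared Frobenius norm at least $n\varepsilon^2/4$. Some column therefore satisfies $\|f_i\|\ge\varepsilon/2$, and $\|f_i\|_B\ge\varepsilon/3$ because $\|B\|\le3/2$. It follows that

$$
\rho\big(1/(7\sqrt\Delta),\sigma\big)>n/4\qquad\text{for every }\sigma\ge1 .
$$

Thus the order $\Delta^{-1/2}$ in the lower bound of (1.2) cannot be decreased.

## 6. Conclusion

We have determined when the ratio bounds for updated constraint preconditioners survive a change of the constraint matrix. A low-rank correction of the Schur complement can preserve them over a range of weights only if the new matrix is a column scaling of the old one, up to a low-rank term and a term of order $\Delta^{-1/2}$. A simple extension of the procedure in [2] succeeds once the last term is of order $(n\Delta)^{-1/2}$. For unrestricted weights the necessary ranks are given by exact formulas, and accepting an arbitrary constant saves at most one third of the rank.

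The lower bounds hold for each pair of constraint matrices, but they are worst-case over the weights and concern eigenvalues rather than Krylov iteration counts. We have not optimized the constants in (1.2) or addressed the cost of finding the best decomposition (3.1).
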